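# Where a Variational Autoencoder Keeps Its Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

A variational autoencoder (VAE) with an affine decoder mean can perform robust PCA by assigning large variances to the corrupted coordinates of each sample. The decoder sees only the latent code, however, so the outlier locations must reach it through that code. We determine what this requires for rank-$r$ data with $k$ random outliers per sample. With a ReLU variance network of fixed size, recovery in the population is possible if and only if the latent dimension exceeds $r$ by at least a combinatorial parameter of the architecture, which is $2k$ for a single layer. When the latent dimension is exactly $r$, the optimum learns a wrong subspace, however large the fixed network is. With an unrestricted variance network there is an explicit sample-size threshold. Below it, the outlier locations can be memorized and $r$ encoder variances collapse. Above it, exactly one more collapses, at a logarithmic rate, in a direction that the decoder mean has pruned.

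## 1 Introduction

Consider $n$ i.i.d. samples of a vector $x=Uv+s\in\mathbb R^d$, where $Uv$ lies in an $r$-dimensional subspace and $s$ is sparse. Separating the two parts is the task of robust PCA (RPCA) (Candès et al., 2011; Chandrasekaran et al., 2011). A VAE (Kingma and Welling, 2014; Rezende et al., 2014) models such data with a prior $\mathcal N(0,\mathrm{Id})$ on $z\in\mathbb R^\kappa$, an encoder $q(z|x)=\mathcal N(\mu(x),\Sigma(x))$, and a Gaussian decoder. Let the decoder have mean $Wz$ and diagonal variances $\gamma_j(z)$. Twice the negative variational bound at $x$ is then, up to a constant,

$$\ell(x)=\sum_{j=1}^d \mathbb E_q\Big[\frac{(x_j-w_jz)^2}{\gamma_j(z)}+\log\gamma_j(z)\Big]+K,\qquad K=\operatorname{tr}\Sigma-\log|\Sigma|+\|\mu\|^2-\kappa\ge0. \tag{1}$$

Dai et al. (2018) studied this *partially affine* model under the floors $\gamma_j\ge\alpha$ and $\Sigma\succeq\alpha\,\mathrm{Id}$. Their main theorem states that, for a fixed dataset with a unique RPCA solution and for small $\alpha$, global minima identify the subspace and the outlier locations whenever $\kappa\ge r$. They also propose reading off the dimension from $\Sigma$, whose eigenvalues should tend to zero along useful directions and to one along the others.

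How does $\gamma(z)$ know where the outliers are? If $z$ encodes only the inlier, it says nothing about outliers placed independently of that inlier. The construction of Dai et al. uses a nearest-neighbor table of the training codes. We ask what happens when such a table is unavailable, because the network has a fixed size or because there are too many samples. Our contributions are the following.

1. For every fixed ReLU architecture, we find the exact latent dimension needed for recovery in the population. It is always larger than $r$.
2. We show that at $\kappa=r$ the failure extends to the subspace. Every optimum stays a fixed distance from $\operatorname{span}U$ as $\alpha\to0$.
3. For unrestricted variances, we find the optimal cost to second order and the orders of all eigenvalues of the optimal $\Sigma$. We also locate the sample size at which the number of collapsing eigenvalues changes from $r$ to $r+1$.

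Other analyses of collapsing variances concern a scalar decoder variance, for which our question does not arise. Dai and Wipf (2019) and Zheng et al. (2022) match the number of active dimensions at the optimum to the manifold dimension, and Lu et al. (2025) consider unions of manifolds. Koehler et al. (2022) exhibit extra active dimensions along sequences whose cost diverges, though not necessarily at the optimal rate. Our extra dimension is forced by optimality itself. Eduardo et al. (2020) add an explicit outlier indicator for each coordinate, which gives a different model.

Section 2 fixes the setting. Sections 3 and 4 treat fixed and unrestricted variance networks, and Section 5 concludes. Proofs are in the appendices.

**Notation:** We write $L=\log(1/\alpha)$ and let $\alpha\to0$. The rows of $W$ and $U$ are $w_j$ and $u_j$, and an index set as a subscript selects rows. The orthogonal projector onto the column span of $W$ is $\Pi_W$. Positive constants $c,C$ depend only on the data law, on $\kappa$, and on the architecture if one is fixed.

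## 2 Partially Affine Decoder and Random Corruptions

Assume that any $r$ rows of $U\in\mathbb R^{d\times r}$ are linearly independent. The *mask* $S=\operatorname{supp}s$ is uniform among the $N=\binom dk$ sets of size $k$. The vector $v$ lies in the unit ball and is independent of $S$. Given $S$, the vector $y=(v,s_S)$ has a bounded density with bounded support. Throughout,

$$r,k\ge1,\qquad \kappa\ge r,\qquad m:=d-r-k\ge2 .$$

The subspaces $\operatorname{span}U+\mathbb R^S$ are distinct and have dimension $r+k$, so $x$ determines $(v,S)$ almost surely.

The cost $\mathcal L$ is the average of (1) over the $n$ samples, and $n=\infty$ denotes the population average. The encoder is any measurable map, and both floors are imposed. We write $\mathcal L^*$ for the infimum of the cost. A *near-minimizer* is a model with $\mathcal L\le\mathcal L^*+1$.

A family of models indexed by $\alpha$ *recovers* if, for every $\varepsilon>0$, we eventually have $\|(\mathrm{Id}-\Pi_U)W\|\le\alpha^{1/2-\varepsilon}$, and

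$$\|Wz-Uv\|\le\alpha^{1/2-\varepsilon},\qquad \{j:\gamma_j(z)>\sqrt\alpha\}=S$$

with probability tending to one over a training sample $x$ and $z\sim q(\cdot|x)$.

**Lemma 1.** *Let $n=\infty$ or $n\ge L^{2d+5}$. Every model has $\mathcal L\ge-mL-C\log L$, and every family with $\mathcal L\le-mL+o(L)$ recovers. For finite $n$ this holds with probability tending to one over the dataset.*

The value $-mL$ arises because each of the $d-k$ clean coordinates gains $L$, while each of $r$ latent coordinates costs $L$. The remaining sections ask when and how this value is reached.

## 3 Fixed Variance Networks and the Required Latent Dimension

In this section $n=\infty$ and $\gamma_j(z)=\max\{\alpha,f_j(z)\}$. Here $f$ is a fully connected ReLU network with biases and an affine output layer. Its hidden widths are fixed, while its weights are unbounded and may depend on $\alpha$.

### 3.1 Main Result and Its Consequences

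Define the *mask dimension* $s^*$ of the architecture as the least $s$ with the following property. Some network $g:\mathbb R^s\to\mathbb R^d$ with these hidden widths has, for every mask $S$, an input $c_S$ at which $g_j>0$ for $j\in S$ and $g_j<0$ for $j\notin S$. Set $s^*=\infty$ if there is no such $s$. Clearly $s^*\ge1$.

**Theorem 2.** *The following are equivalent:*

1. *$\kappa\ge r+s^*$.*
2. *$\mathcal L^*=-mL+o(L)$.*
3. *Every family of near-minimizers recovers.*
4. *Some family of models recovers.*

**Corollary 3.** *With no hidden layer and $d\ge3k+1$, recovery holds exactly when $\kappa\ge r+2k$. With one hidden layer of width $h$, it requires*
$$\kappa\ge r+\frac{\log N}{\log[(h+1)(d+1)]},$$
*and $\kappa=r+1$ suffices if $h\ge N$.*

We make three remarks.

- The positive direction needs no quantitative incoherence and allows up to $d-r-2$ corrupted coordinates per sample. A decoder with $O(d(r+k))$ parameters suffices.
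- Because of condition 4, the negative direction is not specific to the cost (1). No way of training this decoder can recover with a smaller code.
- The combinatorial fact behind $2k$ is known from neighborly polytopes and sign rank (Gale, 1963; Alon et al., 1985), and Grivas et al. (2024) use it in multi-label classification. What Theorem 2 adds is that these dimensions cannot be shared with the $r$ that carry the inlier.

### 3.2 Degeneracies Caused by a Tight Bottleneck

One might expect a VAE with $\kappa=r$ to find the subspace even if it cannot report every mask. It does not.

**Theorem 4.** *Let $\kappa=r$ and fix any architecture. There is a $c>0$ such that, for all small $\alpha$, every model with $\|\Pi_W-\Pi_U\|\le c$ has*
$$\mathcal L\ge\mathcal L^*+cL .$$
*In particular, every near-minimizer satisfies $\|\Pi_W-\Pi_U\|>c$.*

With the correct subspace, the inlier determines the code, so the decoder must choose the coordinates it trusts without knowing $S$. With a suitable wrong subspace, two blocks of coordinates assign two different codes to the same inlier. The encoder can then pick the code of whichever block is clean, and this choice lowers the cost by a multiple of $L$.

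The fixed size of the network matters. An unrestricted $\gamma$ does recover at $\kappa=r$, because the encoder can write the mask into the low-order digits of the code, at scale $\sqrt{\alpha L}$ (Appendix D.1). This resembles the steganography observed in CycleGAN by Chu et al. (2017).

## 4 Unrestricted Variance Networks and One Extra Dimension

Now let $\gamma$ be any measurable function, and put

$$n^*=\Big(\frac{\log L}{\alpha L}\Big)^{r/2}.$$

**Theorem 5.** *Let $\kappa\ge r+1$. For any family of near-minimizers, let $\varsigma_1\le\dots\le\varsigma_\kappa$ be the eigenvalues of $\Sigma(x)$ at a random training sample.*

1. *If $n=\infty$, then $\mathcal L^*=-mL+\log L+O(1)$ and*
$$\varsigma_1,\dots,\varsigma_r\asymp\alpha,\qquad \varsigma_{r+1}\asymp\frac1{\log(1/\alpha)},\qquad \varsigma_{r+2},\dots,\varsigma_\kappa\asymp1. \tag{2}$$
*Here $\asymp$ means that the logarithm of the ratio is bounded in probability.*
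2. *If $n/n^*\to\infty$, then $\mathcal L^*=-mL+(1+o_P(1))\log L$, and (2) holds up to factors $L^{o_P(1)}$.*
3. *If $n/n^*\to0$ and $n\ge L^{2d+5}$, then $\mathcal L^*=-mL+o_P(\log L)$. Up to factors $L^{o_P(1)}$, the first $r$ eigenvalues are $\alpha$ and all the others are $1$.*

*The family recovers in all three cases. In the first two, a unit eigenvector $\xi$ for $\varsigma_{r+1}$ satisfies $\|W\xi\|\le\alpha^{1/2-o_P(1)}$.*

This result has several implications.

- Given enough data, the encoder variances have three scales. Counting those that tend to zero gives $r+1$, for every $k$ and $d$. Counting those of order $\alpha$ gives $r$.
- The extra direction looks pruned if one inspects only the decoder mean.
- The experiments of Dai et al. (2018) replace $\gamma_j(z)$ by each sample's squared residual, as a stand-in for infinite capacity. This hands the mask to the decoder at no charge. With $\gamma_j=\max\{\alpha,(x_j-w_jz)^2\}$, the choice $W=U$, $\mu=v$, $\Sigma=\alpha\,\mathrm{Id}$ costs only $-mL+O(1)$. By part 1, no actual decoder comes within a constant of this in the population.
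- The floor on $\Sigma$ is used in Theorem 5, where it prevents further squeezing of the first $r$ directions. Theorems 2 and 4 hold without it.

## 5 Discussion

In this model, removing outliers requires sending their locations through the latent code. Two practical points follow.

- A bottleneck equal to the true rank is too small for a fixed variance network, and it biases the subspace.
- A small encoder variance may indicate a code for corruption patterns instead of a dimension of the clean data.

Our results concern near-global optima as $\alpha\to0$ with $d$ fixed, and do not address training dynamics. We leave open the window $n\asymp n^*$, nonlinear decoder means, and whether the subspace alone is learned when $r<\kappa<r+s^*$.

## Appendix A. Proof of Lemma 1

In the appendices $\alpha$ is sufficiently small. The symbols $P$ and $\mathbb E$ refer to a random training sample, and $q$ and $\mathbb E_q$ to its code. For a sample, let $J$ be the complement of $S$, and put

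$$\rho_j=x_j-w_jz,\qquad T_j=\mathbb E_q[\rho_j^2/\gamma_j+\log\gamma_j]\ge-L,\qquad \Gamma_j=\alpha+\mathbb E_q\rho_j^2,$$
$$e=\ell+mL,\qquad Z=1+\|\mu\|^2+\operatorname{tr}\Sigma,\qquad X=\sum_{j\in S}|\log s_j^2| .$$

Write $x=M_Sy$, where $M_S$ consists of $U$ and the coordinate vectors indexed by $S$. With $\eta_0=L^{-d-2}$, we use three properties of $P$:

- each mask has probability at least $1/(2N)$;
- $\mathbb EX\le C$;
- $P(|\theta^\top y|\le\eta\mid S)\le C\eta$ for all unit vectors $\theta$ and all $\eta\ge\eta_0$.

These hold in the population by assumption. For $n\ge L^{2d+5}$ they hold with probability tending to one. This follows from the law of large numbers and from the inequality of Vapnik and Chervonenkis (1971), by which empirical probabilities of slabs are uniformly within $O_P(\sqrt{\log n/n})=o_P(\eta_0)$ of the true ones.

### A.1 A Lower Bound for Each Sample

For $\gamma\ge\alpha$ we have $\rho^2/\gamma+\log\gamma\ge(\rho^2+\alpha)/\gamma+\log\gamma-1\ge\log(\alpha+\rho^2)$. A Gaussian $\rho$ that is not identically zero satisfies $q(\rho^2\le t\,\mathbb E_q\rho^2)\le C\sqrt t$, so $\mathbb E_q\log\rho^2\ge\log\mathbb E_q\rho^2-C$. Hence

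$$T_j\ge\log\Gamma_j-C. \tag{3}$$

Let $\Gamma=\operatorname{diag}(\Gamma_j)$ and $\Xi=WW^\top+\Gamma$. The variational bound for the linear Gaussian model with noise covariance $\Gamma$ gives

$$\sum_j\log\Gamma_j+K\ge x^\top\Xi^{-1}x+\log|\Xi|-d. \tag{4}$$

The right side is essentially the empirical Bayes cost of Wipf (2012).

If $\ell\le0$, then (3) gives $\Gamma_j\le C\alpha^{-d}$. Round each $\Gamma_j$ up to a value $\alpha2^t$ with $t$ an integer. This yields $\tilde\Xi$ with $\Xi\preceq\tilde\Xi\preceq2\Xi$, from a list of $O(L^d)$ matrices determined by $W$. For each matrix in the list and each $S$, choose a top unit eigenvector $\theta$ of $G=M_S^\top\tilde\Xi^{-1}M_S$.

Call a sample *typical* if $|\theta^\top y|\ge\eta_0$ for all these vectors belonging to its mask, and $|s_j|\ge L^{-2}$ for all $j\in S$. Atypical samples have probability $O(L^{-2})$. For a typical sample with $\ell\le0$,

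$$x^\top\Xi^{-1}x\ge y^\top Gy\ge\tfrac{\eta_0^2}{d}\operatorname{tr}G\ge\log\big|\mathrm{Id}+\tfrac{\eta_0^2}{d}G\big|\ge\log|\mathrm{Id}+G|-C\log L .$$

Since $|\tilde\Xi|\,|\mathrm{Id}+G|=|\tilde\Xi+M_SM_S^\top|$, the left side of (4) is at least $\log|\Xi+M_SM_S^\top|-C\log L$.

We bound this determinant in two ways. For $Y\succeq0$, expansion in principal minors gives

$$|\Gamma+Y|\ge|Y_{BB}|\prod_{j\notin B}\Gamma_j\quad\text{for every index set }B. \tag{5}$$

If $F\subset J$ has $m$ elements, the rows of $M_S$ outside $F$ form an invertible matrix. The determinant is therefore at least $c\prod_{j\in F}\Gamma_j$.

Next, let the $m$ columns of $Q_S$ be an orthonormal basis of $(\operatorname{span}M_S)^\perp$. Taking a Schur complement shows that the determinant is at least $c|Q_S^\top\Xi Q_S|\ge c\,\alpha^m(1+\|Q_S^\top W\|^2/\alpha)$.

Now add back the differences $T_j-\log\Gamma_j$, each of which is at least $-C$. For every typical sample with $\ell\le0$ we obtain

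$$\ell\ge\sum_{j\in F}T_j-C\log L\qquad(F\subset J,\ |F|=m), \tag{6}$$
$$e\ge\log\big(1+\|Q_S^\top W\|^2/\alpha\big)-C\log L. \tag{7}$$

Thus all typical samples have $e\ge-C\log L$. Every sample has $\ell\ge-dL$, so the first claim of the lemma follows.

### A.2 Properties of Low-Cost Solutions

Fix $0<\delta\le\delta_0=1/(100dN)$ and suppose $\mathbb Ee\le\delta^2L$. Call a sample *good* if it is typical and $e\le\delta L$. By Markov's inequality $P(\text{not good})\le2\delta$, so every mask has good samples.

Write $W=UA+R$ with $U^\top R=0$. We claim that $\bigcap_S\operatorname{span}M_S=\operatorname{span}U$. Modulo $\operatorname{span}U$, a vector $u$ in the intersection is supported on a mask $S$. Given $j\in S$, exchange $j$ for an index outside $S$ to get $S'$. Some $u-Uv'$ is supported on $S'$, so $Uv'$ has at least $d-k-1\ge r$ zero entries. Then $v'=0$ and $u_j=0$, which proves the claim. Consequently $\|R\|\le C\max_S\|Q_S^\top W\|$, and (7) gives

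$$\|R\|^2\le\alpha^{1-2\delta}. \tag{8}$$

Fix a good sample. For $j\in J$, (6) gives $T_j\le-L+\delta L+C\log L$. Also $T_j\ge-L+\frac L2\,q(\gamma_j>\sqrt\alpha)$. Together with (3), these imply

$$\Gamma_j\le\alpha^{1-2\delta},\qquad q(\gamma_j>\sqrt\alpha)\le3\delta\qquad(j\in J). \tag{9}$$

We have $Z/2-C\le K\le dL$. For $r$ clean rows $B$, we also have $U_B(Az-v)=-\rho_B-R_Bz$. Therefore

$$Z\le CL,\qquad \mathbb E_q\|Az-v\|^2+\mathbb E_q\|Wz-Uv\|^2\le\alpha^{1-3\delta}. \tag{10}$$

For $j\in S$, it follows that $\mathbb E_q(\rho_j-s_j)^2\le\alpha^{1-3\delta}$. Moreover $\mathbb E_q[\rho_j^2/\gamma_j]\le dL$ and $|s_j|\ge L^{-2}$. Splitting according to whether $|\rho_j|\ge|s_j|/2$ gives

$$\Gamma_j\ge s_j^2/4,\qquad q(\gamma_j\le\sqrt\alpha)\le4L^4\big(\alpha^{1-3\delta}+dL\sqrt\alpha\big)\le\alpha^{1/3}\qquad(j\in S). \tag{11}$$

If $\mathbb Ee=o(L)$, then $\delta$ may be arbitrarily small, and (8)–(11) give recovery. ∎

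## Appendix B. Proof of Theorem 2 and Corollary 3

### B.1 A Candidate Solution

All our candidates are evaluated with one estimate. Suppose $\gamma_j(z)\le C(1+\|z\|)$, $Z\le CL$ and $\mathbb E_q\rho_j^2\le C$ for all $j$. Suppose also that, for some set $F$:

- $\mathbb E_q\rho_j^2\le C\alpha$ for $j\in F$;
- outside an event of $q$-probability $C\alpha^2$, we have $\gamma_j=\alpha$ on $F$ and $c\le\gamma_j\le C$ off $F$.

By Cauchy–Schwarz, the exceptional event contributes at most $C$ to each $T_j$. Hence

$$\sum_jT_j\le-|F|L+C. \tag{12}$$

Assume condition 1, and take $g$ and $c_S$ from the definition of $s=s^*$. Set

$$W=[U,0],\quad f(z)=g(z_{r+1},\dots,z_{r+s}),\quad \mu=(v,c_S,0),\quad \Sigma=\operatorname{diag}\big(\alpha\,\mathrm{Id}_r,\tfrac cL\mathrm{Id}_s,\mathrm{Id}\big).$$

For small $c$, Gaussian tails give (12) with $F=J$. Since $K=rL+s\log L+O(1)$, every sample has

$$e\le s\log L+C. \tag{13}$$

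With Lemma 1, this proves $1\Rightarrow2\Rightarrow3$. The implication $3\Rightarrow4$ is immediate.

### B.2 Necessity of the Extra Dimensions

We use a standard fact about convex sets. For any convex $\mathcal K\subset\mathbb R^r$, the points of the unit ball within $\eta$ of $\partial\mathcal K$ have volume at most $C_r\eta$. Thus

$$P(\operatorname{dist}(v,\partial\mathcal K)\le\eta)\le C\eta. \tag{14}$$

Assume condition 4, and let $\mathcal Z_S=\{z:\gamma_j(z)>\sqrt\alpha\text{ exactly when }j\in S\}$. The network is affine on each activation region. So $\mathcal Z_S$ is a union of convex sets, whose number is bounded in terms of the architecture alone. The same holds for $A\mathcal Z_S$, where $A=U^+W$.

By recovery and the independence of $v$ and $S$, for each fixed mask $S$ we have $\operatorname{dist}(v,A\mathcal Z_S)\le\alpha^{1/4}$ with probability tending to one. By (14), also $v\in A\mathcal Z_S$ with probability tending to one. Hence a set of $v$ of positive volume lies in all $N$ sets $A\mathcal Z_S$, and in particular $A$ has rank $r$.

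For such a $v$, the affine space $\{z:Az=v\}$ has dimension $\kappa-r$ and meets every $\mathcal Z_S$. Restrict $f-\sqrt\alpha$ to this space, and lower the output biases slightly to make all signs strict at the chosen points. The result shows $s^*\le\kappa-r$. ∎

### B.3 Evaluation of the Mask Dimension

With no hidden layer, let $g_j(u)=\frac12-j^{2k}-\sum_{t=0}^{2k-1}u_tj^t$. Let $c_S$ list the nonleading coefficients of the polynomial $\prod_{i\in S}(\zeta-i)^2$. Then $g_j(c_S)=\frac12$ on $S$ and $g_j(c_S)\le-\frac12$ off $S$, so $s^*\le2k$.

If $s<2k$, the affine functions $g_1,\dots,g_{2k+1}$ satisfy a nontrivial relation $\sum_ja_jg_j=0$. After a change of sign, at most $k$ of the coefficients are positive. Since $d\ge3k+1$, some mask contains all the positive indices and no negative one. For this mask $\sum_ja_jg_j(c_S)>0$, a contradiction.

With $h$ hidden units and $s$ inputs, there are at most $(h+1)^s$ full-dimensional activation regions. Each carries at most $(d+1)^s$ strict sign patterns, so $N\le[(h+1)(d+1)]^s$. If $h\ge N$, piecewise linear interpolation through the $N$ sign vectors gives $s^*=1$. ∎

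## Appendix C. Proof of Theorem 4

Let
$$g_0=\max_{F\subset\{1,\dots,d\}}(|F|-r)_+\,P(S\cap F=\emptyset).$$
We show that some model gains more than $g_0L$, and that models near the true subspace essentially cannot.

### C.1 A Candidate Solution

Put $D=d-r=k+m\ge3$. For $|F|=r+t$, the quantity being maximized is $t\binom{D-t}{k}/N$. Comparing successive values shows that $t=\lfloor D/(k+1)\rfloor$ is a maximizer, and $1\le t\le D-2$.

Take a maximizing set $F_1$ of size $r+t$ and a subset $O\subset F_1$ of size $r-1$. Let $F_2$ consist of $O$ and two indices outside $F_1$. Choose a unit vector $\xi$ with $U_O\xi=0$, and a number $\tau>4$, such that $P(\xi^\top v\ge4/\tau)>0$. This is possible after changing the sign of $\xi$ if necessary. Let $V=\mathrm{Id}-(1-1/\tau)\xi\xi^\top$.

Set $w_j=u_j$ on $F_1$, $w_j=u_jV$ on $F_2$, and $w_j=0$ elsewhere. The two definitions agree on $O$. Every architecture can compute an affine map of a scalar $\zeta$ that equals $\xi^\top z$ whenever $\xi^\top z\ge-2$. Set

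$$f_j=-1\text{ on }O,\qquad f_j=\zeta-2\text{ on }F_1\setminus O,\qquad f_j=3-\zeta\text{ on }F_2\setminus O,\qquad f_j=1\text{ elsewhere}.$$

The encoder has three cases, each evaluated with (12).

- If $S\cap F_1=\emptyset$, take $\mu=v$ and $\Sigma=\alpha\,\mathrm{Id}$. With $F=F_1$ we get $\ell\le-tL+C$.
- If $S$ meets $F_1$ but not $F_2$, and $\xi^\top v\ge4/\tau$, take $\mu=V^{-1}v$ and $\Sigma=\alpha\,\mathrm{Id}$. Then $\xi^\top\mu\ge4$, and $F=F_2$ gives $\ell\le-L+C$.
- Otherwise, solve $U_O\mu=x_O$ and $\xi^\top\mu=5/2$, and take $\Sigma=\alpha(\mathrm{Id}-\xi\xi^\top)+\frac cL\xi\xi^\top$. With $F=O$ we get $\ell\le\log L+C$.

The complement of $F_2$ has at least $k$ elements and meets $F_1$. So the second case has some probability $p>0$, and

$$\mathcal L^*\le-(g_0+p)L+\log L+C. \tag{15}$$

### C.2 Evaluation of Solutions Near the True Subspace

Suppose $\|\Pi_W-\Pi_U\|\le\eta$, with $\eta$ small and fixed. Then $\tilde U=\Pi_WU$ is within $C\eta$ of $U$, and its $r$-row submatrices have bounded inverses. We can write $Wz=\tilde U\tilde v$, where $\tilde v$ is an invertible linear function of $z$.

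Fix an integer $h$ and define the nested sets $E_t(\tilde v)=\{j:\gamma_j\le\alpha^{t/h}\}$ for $t=1,\dots,h$. Then

$$\log\gamma_j\ge-\frac Lh\big(1+\#\{t:j\in E_t(\tilde v)\}\big). \tag{16}$$

The space $\mathbb R^r$ splits into at most $C_h$ convex cells on which all the $E_t$ are constant. Discard a sample if it is atypical, if $|s_j|<\sqrt\eta$ for some $j\in S$, or if the ball of radius $C_1\eta$ around $v$ is not inside one cell. Here $C_1$ is a large constant. By (14), the discarded samples have probability at most $C_h\eta+C\sqrt\eta+O(L^{-2})$.

We claim that every other sample satisfies

$$\ell\ge-\frac Lh\Big[m+\sum_{t=1}^h(|E_t(v)|-r)_+\mathbf 1\{E_t(v)\cap S=\emptyset\}\Big]-C\log L. \tag{17}$$

We may assume $\ell\le0$. If fewer than $r$ clean coordinates have $\Gamma_j\le L^{-2}$, then (3) and (6) give $\ell\ge-C\log L$, and we are done.

Otherwise, apply Markov's inequality to $r$ such coordinates. Outside an event of $q$-probability $O(1/L)$,
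$$\|\tilde v-v\|\le C(\eta+L^{-1/2})\le C_1\eta .$$
When this holds, $E_t(\tilde v)=E_t(v)$ for all $t$, and $|\rho_j|\ge\sqrt\eta/2$ for $j\in S$. If some $j\in S$ belonged to some $E_t(v)$, we would have $T_j\ge c\eta\,\alpha^{-1/h}-L$, contradicting $\ell\le0$. Hence every $E_t(v)$ lies in $J$.

Let $F$ consist of the $m$ clean coordinates that belong to the fewest sets $E_t(v)$. By nestedness, $|F\cap E_t(v)|=(|E_t(v)|-r)_+$. Now (6) and (16) give (17), since the exceptional event contributes $O(1)$.

Because $v$ and $S$ are independent, each summand in (17) has expectation at most $g_0$. Therefore

$$\mathcal L\ge-\big(g_0+m/h+C_h\eta+C\sqrt\eta\big)L-C\log L .$$

Choose $h$, and then $\eta$, so that the three error terms sum to less than $p/2$. Comparison with (15) proves the theorem. ∎

## Appendix D. Proof of Theorem 5

The lower bound compares two samples with nearly the same inlier and different masks. Their codes must be separated by about $\sqrt L$ standard deviations, and this separation costs $\log L$.

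### D.1 Candidate Solutions

By (13) with $s=1$, near-minimizers always satisfy

$$\mathbb Ee\le\log L+C. \tag{18}$$

They therefore recover, by Lemma 1.

Suppose next that $\vartheta=(n/n^*)^{1/r}\to0$. We adapt the table construction of Dai et al. (2018). Put $t^2=1+\vartheta\log L$ and $W=[U/t,0]$. Give the first $r$ latent coordinates mean $tv$ and covariance $\alpha\,\mathrm{Id}$. They lie within $\tau=C\sqrt{\alpha L}$ of their mean, except with probability $\alpha^2$.

Call a sample *isolated* if no other center $tv'$ lies within $2\tau$ of its own. When the first $r$ coordinates are within $\tau$ of an isolated center, the decoder uses variance $1$ on that sample's mask and $\alpha$ off it. Elsewhere it reads the mask from $z_{r+1}$, as in B.1. Isolated samples leave their remaining latent coordinates at the prior, and the other samples use the code of B.1.

By (12), $e\le t^2+C$ for isolated samples and $e\le t^2+\log L+C$ for the others. The expected fraction of the latter is at most $Cn(\tau/t)^r\le C\vartheta^{r/2}$. Hence near-minimizers satisfy

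$$\mathbb Ee\le o_P(\log L)\qquad\text{when }n/n^*\to0. \tag{19}$$

Finally, we justify the remark on $\kappa=r$ in Section 3.2. Take $W=U$ and $\Sigma=\alpha\,\mathrm{Id}$, and label a grid of spacing $2\tau$ on the first latent axis cyclically by the masks. The encoder moves $v_1$ to the nearest grid point labeled $S$. The decoder reads the label nearest to $z_1$, and uses variance $1$ on that mask and $\alpha L$ off it. Clean residuals have second moment $O(\alpha L)$, so the argument for (12) gives $e\le(r+m)\log L+C$. Lemma 1 then applies.

### D.2 A Refined Bound for One Sample

Fix a near-minimizer and use A.2 with $\delta=\delta_0$. Let $\sigma$ be the $r$-th singular value of $A$, and put $\psi=\max\{0,\log(1/\sigma)\}$.

Choose a unit vector $\theta$ with $\|A^\top\theta\|=\sigma$. By (10), good samples satisfy $|\theta^\top v|\le\sigma\|\mu\|+o(1)$. Also $|\theta^\top v|\ge c$ with probability at least $3/4$. So for any event $\mathcal G$ of probability at least $3/4$ on which the sample is good,

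$$\tfrac14\mathbb E[Z;\mathcal G]\ge c/\sigma^2\ge(2r+1)\psi-C. \tag{20}$$

In particular $\sigma\ge c/\sqrt L$. By (8), any $r$ rows of $W$ then have $r$-th singular value at least $c\sigma$.

Take a good sample and an index $i\in J$, and put $I=J\setminus\{i\}$. Define

$$\beta_j=\log(\Gamma_j/\alpha),\quad \beta_I=\max_{j\in I}\beta_j,\quad H=\mathrm{Id}+\sum_{j\in I}\frac{w_j^\top w_j}{\Gamma_j},\quad \Phi=\log|H|+\sum_{j\in I}\beta_j-rL .$$

Let $\lambda_1\le\dots\le\lambda_\kappa$ be the eigenvalues of $H\Sigma$. Since $w_j\Sigma w_j^\top\le\Gamma_j$, we have $\operatorname{tr}(H\Sigma)\le dZ$. Thus $\nu_t:=\log(dZ/\lambda_t)\ge0$.

The determinant lemma gives $\Phi=\log|\Gamma_{II}+W_IW_I^\top|+(m-1)L$. Since $m\ge2$, we can apply (5) with an $r$-subset of $I$ that omits an index of largest $\beta_j$. This shows, for a suitable $C$, that

$$b:=\Phi-\beta_I+2r\psi+C\ge0 .$$

By the definitions, $\sum_{j\in J}\log\Gamma_j-\log|\Sigma|=-mL+\beta_i+\Phi-\sum_t\log\lambda_t$. Combining this with (3), (11) and $\kappa\log(dZ)\le Z/4+C$ gives

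$$e\ge\beta_i+\beta_I+b+\sum_t\nu_t+\tfrac34Z-2r\psi-X-C. \tag{21}$$

Take $i$ uniform in $J$, average, and use (20):

$$\mathbb Ee\ge\mathbb E\Big[\beta_i+\beta_I+b+\sum_t\nu_t+\tfrac12Z;\ \text{good}\Big]+\psi+\delta L\,P(\text{not good})-C. \tag{22}$$

Together with (18) and (20), this improves the bound on $\sigma$ to

$$\sigma^2\ge c/\log L. \tag{23}$$

### D.3 A Bound for Two Samples with Adjacent Masks

Let $x,x'$ be good samples with $S'=(S\setminus\{j\})\cup\{i\}$, where $j\in S$ and $i\in J$. Then $I=J\cap J'$, and primed quantities are formed with this same $I$. Suppose $\|v-v'\|^2\le\sigma^2\alpha L/16$. We claim that, for a suitable $C$,

$$a:=\nu_1-\log L+\beta_I'+\log Z'+C\ge0. \tag{24}$$

By (9) and (11), the set $\{\gamma_j\le\sqrt\alpha\}$ has $q'$-probability at least $1/2$ and $q$-probability at most $\alpha^{1/3}$. The data processing inequality gives $\mathrm{KL}(q'\|q)\ge L/6-\log2$. That is,

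$$\mathbb E_{q'}\|z-\mu\|^2_{\Sigma^{-1}}+\log|\Sigma|-\log|\Sigma'|\ge L/3-C,$$

where $\|u\|_Y^2=u^\top Yu$.

The determinants nearly cancel. The top $r$ eigenvalues of $H$ are at least $c\sigma^2\alpha^{2\delta-1}$, and $\lambda_t\le CL$. Hence $-\log|\Sigma|\ge r(1-2\delta)L-C\log L$. Using (3) and (11) for the corrupted coordinates, we also have
$$-\log|\Sigma'|\le\ell'-\sum_tT_t'+\kappa\le(r+\delta)L+C\log L .$$
Since $(2r+1)\delta\le1/50$, it follows that $\mathbb E_{q'}\|z-\mu\|^2_{\Sigma^{-1}}\ge L/4$.

Let $\Delta=A^+(v'-v)$, so that $\|\Delta\|^2\le\alpha L/16$. The floor on $\Sigma$ gives $\|\Delta\|^2_{\Sigma^{-1}}\le L/16$. By Minkowski's inequality and $\Sigma^{-1}\preceq H/\lambda_1$,

$$L/16\le\mathbb E_{q'}\|z-\mu-\Delta\|^2_{\Sigma^{-1}}\le\lambda_1^{-1}\,\mathbb E_{q'}\|z-\mu-\Delta\|_H^2 .$$

For $t\in I$ we have
$$w_t(z-\mu-\Delta)=(w_tz-u_tv')-(w_t\mu-u_tv)-R_t\Delta,$$
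whose second moment under $q'$ is at most $3(\Gamma_t'+\Gamma_t+\alpha)$. So the last expectation is at most $CZZ'\exp(\beta_I')$. Therefore $\lambda_1\le CZZ'\exp(\beta'_I)/L$, which is (24).

### D.4 Combining the Bounds

We now pair the samples. Given $x$, draw $i\in J$ and $j\in S$ uniformly, and form $S'$ as above. If $n=\infty$, let $x'$ have the same $v$, the mask $S'$, and fresh outliers from their conditional law.

If $n/n^*\to\infty$, cover the unit ball by at most $Cn^*$ disjoint cubes of side $c\sqrt{\alpha L/\log L}$. By (23), two inliers in one cube are close enough for D.3 when $c$ is small. Within each cube, form as many disjoint groups as possible that contain one sample of each mask. If $x$ lies in a group, let $x'$ be the member with mask $S'$.

Let $\varphi$ be the fraction of ungrouped samples, with $\varphi=0$ in the population. In a cube of probability $p_Q$, the counts of two masks differ in expectation by at most $C\sqrt{np_Q}$ in absolute value. Summing over cubes with Cauchy–Schwarz gives $\varphi=O_P(\sqrt{n^*/n})=o_P(1)$.

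In both cases the pair $(x,x')$ is exchangeable on the event that it exists. Let $\mathcal G$ be the event that it exists and both members are good. Then $P(\mathcal G)\ge1-\varphi-4\delta\ge3/4$. On $\mathcal G$, (21) and (24) give

$$e\ge\log L+(\beta_I-\beta_I')+Y+\tfrac12Z-\log Z'-2r\psi-X-C,$$

where $Y=\beta_i+a+b+\sum_{t\ge2}\nu_t+Z/4$ is a sum of nonnegative terms. By exchangeability, $\beta_I-\beta'_I$ integrates to zero over $\mathcal G$, and $\mathbb E[\log Z';\mathcal G]\le\frac14\mathbb E[Z;\mathcal G]+C$. Using (20),

$$\mathbb E[e;\mathcal G]\ge P(\mathcal G)\log L+\mathbb E[Y;\mathcal G]+\psi-C .$$

Let $p$ be the probability that the pair exists but $\mathcal G$ fails. If both members are typical, such a pair has $e+e'\ge\delta L-C\log L$. So these pairs contribute at least $p\delta L/3-C$ to $\mathbb Ee$. Ungrouped samples contribute at least $-C\varphi\log L-C$. With $\omega=1+\varphi\log L$, we conclude that

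$$\mathbb Ee\ge\log L+\mathbb E[Y;\mathcal G]+\psi+p\delta L/4-C\omega. \tag{25}$$

Equations (18) and (25) give the values of $\mathcal L^*$ in parts 1 and 2. Equations (19) and (22) give the value in part 3.

### D.5 Evaluation of the Encoder Spectrum

Call a quantity *small* if it is $O_P(1)$ in part 1, or $o_P(\log L)$ in parts 2 and 3. Put $\beta=\max_{j\in J}\beta_j$.

In parts 1 and 2, (18) and (25) show that $\mathbb E[Y;\mathcal G]$, $\psi$ and $pL$ are all $O(\omega)$. In particular $P(\mathcal G)\to1$. Since $i$ is uniform given $x$, and $\beta\le2\delta L$ on good samples,
$$\mathbb E[\beta;\mathcal G]\le d\big(\mathbb E[\beta_i;\mathcal G]+2\delta Lp\big)=O(\omega).$$
By exchangeability, $\beta'$ and $Z'$ are small as well. The definitions of $a$ and $\nu_t$ now show that $\log\lambda_1+\log L$ is small, and that $\log\lambda_t$ is small for $t\ge2$.

In part 3, (19) and (22) show that samples are good with probability tending to one, and that $\beta$, $b$, $Z$, $\psi$ and every $\log\lambda_t$ are small.

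Let $h_1\ge\dots\ge h_\kappa\ge1$ be the eigenvalues of $H$. In all three parts,
$$\log h_r\ge L-\beta-2\psi-C,\qquad \log|H|\le rL+\Phi\le rL+b+\beta .$$
Hence $\log h_t-L$ is small for $t\le r$, and $\log h_t$ is small for $t>r$. The inequalities $H/\lambda_\kappa\preceq\Sigma^{-1}\preceq H/\lambda_1$ now give part 3.

In parts 1 and 2, we have $h_t/\lambda_\kappa\le1/\varsigma_t\le1/\alpha$ for all $t$. So $\log(\varsigma_t/\alpha)$ is small for $t\le r$. Also, $\Sigma^{-1}$ is bounded above by $H/\lambda_2$ plus a matrix of rank one. Interlacing gives $1/\varsigma_{t+1}\le h_t/\lambda_2$, so $\log\varsigma_t$ is small for $t\ge r+2$. Finally,
$$-\sum_t\log\varsigma_t=\log|H|-\sum_t\log\lambda_t$$
differs from $rL+\log L$ by a small quantity. Therefore $\log(L\varsigma_{r+1})$ is small, which proves (2).

For the eigenvector, $\varsigma_{r+1}\|W\xi\|^2\le\operatorname{tr}(W\Sigma W^\top)\le\mathbb E_q\|Wz-Uv\|^2$. Applying (10) with arbitrarily small $\delta$ gives the last claim. ∎
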